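# The price of weighted garbling in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much additional patience allows one monitoring structure to replace another in finite irreducible stochastic games with imperfect public monitoring and public randomization. The answer is an *exchange rate* $\kappa$. It is the value of a linear program, and it is finite exactly when the replaced structure is a weighted garbling of its replacement. Dividing $1-\delta$ by a factor above $\kappa$ preserves every perfect public equilibrium payoff up to an error of order $1-\delta$. This requires bounded payoffs, and either action-independent transitions or equilibrium payoff sets that share a ball of fixed radius. For any factor below $\kappa$, we construct games in which the error stays bounded away from zero. These games have additional players, partly observed actions, payoffs that depend on $\delta$, and thin equilibrium payoff sets. The rate equals one only for ex-post garbling, and it can be as large as one plus the number of states for Blackwell-equivalent structures. For action-independent transitions, we also characterize exact inclusion of ex-ante payoff sets, across all games of this wider class, at two given discount factors.

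**Keywords:** Comparison of experiments, discounting, imperfect monitoring, perfect public equilibrium, stochastic games, weighted garbling

**JEL Classification Numbers:** C72, C73

## 1 Introduction

This paper studies the rate at which patience can be exchanged for information in stochastic games. Suppose that a group sustains some outcome under one monitoring structure and is then moved to another. We ask how much more patient its members must become in order to sustain the same outcome, whatever game they are playing.

Two answers are known, at opposite ends of the scale. No additional patience is needed when the old structure is an *ex-post garbling* of the new one, that is, a Blackwell garbling conditional on each state transition (Kim, 2019). Unlimited patience suffices when the old structure is a *weighted garbling* of the new one, subject to full dimensionality (Kim and Obara, 2025). The latter result compares limits of perfect public equilibrium (PPE) payoff sets as $\delta\to1$. It does not say how patient the players must be, or whether the answer depends on the game. Nor does it distinguish weighted garbling from ordinary Blackwell garbling of the next state and the signal, which is called *joint garbling*.

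We show that the price of a weighted garbling is a constant factor in $1-\delta$, and we identify the constant. Let $p(t,y|s,a)$ and $p'(t',y'|s,a)$ be the distributions of the next state and the signal under the old and the new structure. A weighted garbling is a representation $p=\Gamma p'$ with nonnegative coefficients that do not depend on $a$. The *exchange rate* $\kappa$ is the smallest value of $1+\sum_t m_t$, over all such representations and all $m\ge0$, subject to

$$\sum_y\Gamma_s(t,y|t',y')\le \mathbf 1\{t=t'\}+m_t .$$

We assume irreducible transitions and public randomization throughout.

Our first main result, Theorem 1, concerns games whose PPE payoff sets at different initial states agree up to a contraction by $1-\epsilon$, where $\kappa\epsilon<1$. If $1-\delta$ is divided by $\kappa(1-\epsilon)/(1-\kappa\epsilon)$ or more, then every PPE payoff survives the change of monitoring, up to a contraction by $1-\kappa\epsilon$. With bounded payoffs, this gives an error of order $1-\delta$ when the payoff sets share a ball of fixed radius, and also whenever transitions are action-independent.

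Our second main result, Theorem 2, shows that $\kappa$ cannot be replaced by a smaller number. For each smaller factor, we construct games with $\epsilon$ of order $1-\delta$ in which one player loses a fixed amount. As in Blackwell's theorem, we hold the information technology fixed and vary the problem in which it is used. Thus the games may have any finite set of players, part of their actions may be observed, and their payoffs may depend on $\delta$.

Together, these results show that joint garbling is not free. Two structures can be joint garblings of each other while the exchange rate between them is $1+|S|$, where $|S|$ is the number of states. For such a pair, the worst loss across games at a common discount factor does not vanish as $\delta\to1$.

Two ideas lie behind the formula. The first is that a promise to the players can be held as a portfolio of old equilibrium payoffs. A new signal may arrive in state $t'$ and call for a punishment that is an equilibrium only from state $t$. The punishment can still be applied at once if the portfolio holds a reserve $m_t$ of claims on state $t$. The portfolio is then $1+\sum_t m_t$ times as large as the original promise, and delivering it takes a correspondingly longer horizon. The second idea is that reserves cannot be shared across states in the long run. After a correction for the current state, the holdings for each state form a bounded martingale. They therefore settle down, and the level at which they settle must cover every contingency.

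We obtain two further results. For action-independent transitions, Theorem 3 characterizes when one ex-ante PPE payoff set contains the other in every game, at two given discount factors and with no error. Theorem 4 extends the main results to different transition laws.

**Related Literature**

Kandori (1992), Kim (2019), and Kim and Obara (2025) are the closest papers. Kandori shows that Blackwell improvements expand equilibrium payoffs in repeated games. Kim extends this to stochastic games under ex-post garbling, and shows by example that joint garbling is not enough at a fixed discount factor. Kim and Obara introduce weighted garbling and prove the limit comparison, using the programs of Hörner, Sugaya, Takahashi, and Vieille (2011, henceforth HSTV). We borrow their device of subtracting a term that depends only on the next state and garbling the remainder. We apply it to equilibrium payoff sets at a given discount factor, which is where reserves become necessary. With one state, our construction combines Kandori's argument with the proof of monotonicity in $\delta$ in Abreu, Pearce, and Stacchetti (1990).

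Kim and Obara (2026) define the *size* of a weighted garbling of experiments. They show that its reciprocal is the fraction of the value of information that is guaranteed in all decision problems. Our rate equals the size when there is one state, and it can be strictly larger otherwise.

The trade-off between monitoring and discounting in repeated games is studied by Abreu, Milgrom, and Pearce (1991) and Sugaya and Wolitzky (2023). Hörner and Takahashi (2016) bound the speed at which PPE payoff sets of repeated games converge. Whitmeyer and Zhao (2026) rank monitoring structures when rewards come from a capped pool, with an application to relational contracts. Shaiderman (2025) proves that values at an invariant distribution are monotone in $\delta$ for Markovian persuasion and zero-sum Markov chain games. Theorem 3 also starts from the invariant distribution, but it compares equilibrium payoff sets across monitoring structures.

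Section 2 presents the model. Section 3 defines the exchange rate and computes it in examples. Section 4 contains the main results. Section 5 treats action-independent transitions, and Section 6 treats different transition laws. Section 7 concludes.

## 2 Model

Let $S$ be a finite set of states and $A$ a finite set of hidden outcomes. A transition law is a family $q(\cdot|s,a)\in\Delta(S)$. A *monitoring structure* $\Pi=(Y,f)$ consists of a finite set $Y$ and distributions $f(\cdot|t,s,a)\in\Delta(Y)$. The next state and the signal have the joint distribution $p(t,y|s,a)=f(y|t,s,a)q(t|s,a)$.

We compare $\Pi$ with a second structure $\Pi'=(Y',f')$, whose transition law and joint distribution are denoted by $q'$ and $p'$. Until Section 6, $q'=q$. We keep the prime in the proofs so that they also cover that section.

**Assumption 1.** For every selection $a:S\to A$, the Markov chains $q(\cdot|s,a(s))$ and $q'(\cdot|s,a(s))$ are irreducible.

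We maintain this assumption. It gives a number $T\geq1$ that bounds the expected time to reach any state $t$ from any other under $q$, however the outcomes are chosen. To see this, start from $\{t\}$ and repeatedly add the states from which every outcome enters the current set with positive probability. If this procedure stopped short of $S$, the remaining states would form a closed set under some selection.

A *game form* consists of a finite set of players $I$, finite action sets $B_i$ with product $B$, a map $\rho:B\to\Delta(A)$, and a function $o$ on $B$. A *game* is a game form together with payoffs $u:B\times S\to\mathbb R^I$. In each period, the players observe the state $s$ and a public randomization device, and then choose $b\in B$. The outcome $a$ is drawn from $\rho(b)$, and $(t,y)$ is drawn from $p(\cdot|s,a)$. The players observe $(o(b),t,y)$. We write $p(\cdot|s,b)=\sum_a\rho(a|b)p(\cdot|s,a)$, and likewise for $p'$. The payoff function is the same under $\Pi$ and $\Pi'$.

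The model of Kim and Obara (2025) is the case in which $B=A$, $\rho$ is the identity, and $o$ is constant. The wider class lets different groups use the same monitoring technology, and it lets decisions such as participation be observed. Our positive results hold for every game in the class. Our converse results use its breadth.

For $\delta\in(0,1)$, let $E^\delta(s;\Pi)$ be the set of average discounted PPE payoffs from state $s$. It is nonempty, compact, and convex. The set of *total* payoffs is

$$W_s=E^\delta(s;\Pi)/(1-\delta).$$

Given sets $(X_t)_{t\in S}$, we say that a mixed action profile $\beta$ and continuation payoffs $w(o,t,y)\in X_t$ *generate* $x$ at $s$ if $\beta$ is a Nash equilibrium, with payoff $x$, of the one-shot game

$$b\mapsto u(b,s)+\delta\sum_{t,y}p(t,y|s,b)\,w(o(b),t,y).$$

We use two standard facts (Abreu, Pearce, and Stacchetti, 1990; see Mailath and Samuelson, 2006, for games with a state). First, $W_s$ is the convex hull of the vectors generated at $s$ with continuation payoffs in $(W_t)_t$. Second, suppose that a bounded family $(X_s)_s$ is *self-generating*: each $X_s$ lies in the convex hull of the vectors generated at $s$ with continuation payoffs in $(X_t)_t$. Then $X_s\subseteq W_s$ for every $s$.

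Distances and balls refer to the sup norm, and sums of sets are Minkowski sums. We write $e_s$ for a unit vector and $\mathbb I$ for the identity matrix.

## 3 The Exchange Rate between Monitoring Structures

### 3.1 Definition

A *kernel* is a family of numbers $\Gamma_s(t,y|t',y')\ge0$ such that

$$p(t,y|s,a)=\sum_{t',y'}\Gamma_s(t,y|t',y')\,p'(t',y'|s,a)\qquad\text{for all }s,a,t,y. \tag{1}$$

Let $\Gamma_s(t|t',y')=\sum_y\Gamma_s(t,y|t',y')$. The *weight* of $(t',y')$ at $s$ is $\sum_t\Gamma_s(t|t',y')$.

The structure $\Pi$ is a *weighted garbling* of $\Pi'$ if a kernel exists. Its *size* $\bar\gamma$ is the minimum, over kernels, of the largest weight. It is a *joint garbling* if some kernel has all weights equal to one. It is an *ex-post garbling* if some kernel has $\Gamma_s(t|t',y')=\mathbf 1\{t=t'\}$.

**Definition 1 (Exchange Rate).** The exchange rate $\kappa=\kappa(\Pi,\Pi')$ is the minimum of $1+\sum_t m_t$ over kernels $\Gamma$ and vectors $m\in\mathbb R^S_+$ such that

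$$\Gamma_s(t|t',y')\le\mathbf 1\{t=t'\}+m_t\qquad\text{for all }s,t,t',y'. \tag{2}$$

If there is no kernel, $\kappa=\infty$.

The size measures how much a signal must be amplified. The exchange rate also records the state to which the amplified signal is assigned.

**Proposition 1.** *The following hold:*

1. *$\kappa<\infty$ if and only if $\Pi$ is a weighted garbling of $\Pi'$. In that case, $\bar\gamma\le\kappa\le1+|S|\bar\gamma$, and $\kappa=\bar\gamma$ if $|S|=1$.*
2. *$\kappa=1$ if and only if $\Pi$ is an ex-post garbling of $\Pi'$.*

*Proof.* Summing (2) over $t$ gives $\bar\gamma\le\kappa$. Setting $m_t=\bar\gamma$ gives the upper bound. The weights have mean one by (1), so $\bar\gamma\ge1$, and $m=\bar\gamma-1$ is feasible when $|S|=1$.

An ex-post garbling satisfies (2) with $m=0$. Conversely, if $m=0$ is feasible, then summing (1) over $y$ gives

$$q(t|s,a)=\sum_{y'}\Gamma_s(t|t,y')\,p'(t,y'|s,a),\qquad \Gamma_s(t|t,y')\le1 .$$

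Hence $\Gamma_s(t|t,y')=1$ whenever $(t,y')$ can occur at $s$. The coefficients of pairs that cannot occur can be redefined freely. ∎

The proofs use another form of the program. A *reserve matrix* for a kernel $\Gamma$ is an $S\times S$ matrix $\mu$, with rows $\mu_s$, such that

$$\Gamma_s(t|t',y')\le\mu_{t'}(t)\qquad\text{for all }s,t,t',y', \tag{3}$$

$$\sum_{t'}q'(t'|s,a)\,\mu_{t'}=\mu_s-e_s+q(\cdot|s,a)\qquad\text{for all }s,a. \tag{4}$$

**Lemma 1.** *The rows of a reserve matrix have a common sum, called its mass, and $\mu_s\ge e_s$ for every $s$. When $q'=q$, the least mass of a reserve matrix, over all kernels, is $\kappa$.*

*Proof.* By (4), the row sums form a harmonic function of an irreducible chain, so they are constant. Averaging (3) under $p'(\cdot|s,a)$ gives $q(t|s,a)\le\sum_{t'}q'(t'|s,a)\mu_{t'}(t)$. By (4), this is $\mu_s\ge e_s$.

When $q'=q$, (4) says that each column of $\mu-\mathbb I$ is harmonic, hence constant. So $\mu_s=e_s+m$ for some $m\geq 0$, and (3) becomes (2). ∎

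### 3.2 Examples

The first example shows that the upper bound in Proposition 1 is attained.

**Example 1.** Let $S=\mathbb Z_d$ with $d\ge2$, let the states be i.i.d. and uniform, and let $A=\{0,1\}^S$. An auditor inspects one of $d$ divisions, chosen according to the next state. Under $\Pi$ the signal is $y=a_t$, and under $\Pi'$ it is $y'=a_{t'+1}$. The two structures differ by a relabeling, so each is a joint garbling of the other.

For any $(t',y')\ne(t-1,y)$, there is an outcome with $a_t\ne y$ and $a_{t'+1}=y'$. Then (1) forces $\Gamma_s(t,y|t',y')=0$, and hence $\Gamma_s(t,y|t-1,y)=1$. So $m_t\geq1$ for every $t$, and $\kappa=1+|S|$.

**Example 2** (Kim and Obara, 2025, Example 2)**.** There are two equally likely i.i.d. states, and a binary signal indicates whether both players cooperated. Under $\Pi$, the signal is correct with probability $2/3$. Under $\Pi'$, it is correct with probability $3/4$ if the next state is $s_1$, and with probability $2/3-\zeta$ if it is $s_2$, where $0\le\zeta\le1/6$. We claim that

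$$\kappa=1+\lambda,\qquad\text{where }\lambda=\frac{12\zeta}{1+12\zeta}.$$

To attain this value, obtain $(s_1,y)$ by adding noise to the signal observed at $s_1$. Obtain $(s_2,y)$ from $(s_1,y)$ and $(s_2,y)$ with coefficients $\lambda$ and $1-\lambda$. Then $m=(0,\lambda)$ is feasible.

Conversely, take any kernel and let $g_i=\frac12\sum_{y'}\Gamma_s(s_2|s_i,y')$. Consider the four equations (1) with $t=s_2$, for cooperation and for one other outcome. Adding all four gives $g_1+g_2=1$. Adding the two in which the signal is correct gives $\frac23\le\frac34g_1+(\frac23-\zeta)g_2$. Hence $m_{s_2}\ge g_1\ge\lambda$.

Kim and Obara show that $\Pi$ is a joint garbling of $\Pi'$ if and only if $\zeta\le1/12$. At that boundary, the exchange rate is already $3/2$.

Table 1 summarizes the comparison.

| Relation of $\Pi$ to $\Pi'$ | Exchange rate |
|---|---|
| ex-post garbling | $\kappa=1$ |
| joint but not ex-post garbling | $1<\kappa\le1+\lvert S\rvert$ |
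| weighted garbling of size $\bar\gamma$ | $\bar\gamma\le\kappa\le1+\lvert S\rvert\bar\gamma$ |
| not a weighted garbling | $\kappa=\infty$ |

*Table 1: The exchange rate under each notion of garbling.*

## 4 The Exchange Rate and the PPE Payoff Set

### 4.1 Main Result

We measure dependence on the initial state relative to the size of the equilibrium payoff set.

**Definition 2 (Gap).** A game has *gap at most* $\epsilon\in[0,1)$ at $(\delta,\Pi)$, with *center* $c$, if $c\in\bigcap_sE^\delta(s;\Pi)$ and

$$\epsilon c+(1-\epsilon)E^\delta(t;\Pi)\subseteq E^\delta(s;\Pi)\qquad\text{for all }s,t.$$

Repeated games have gap zero. We show below that the gap is of order $1-\delta$ in irreducible games whose payoff sets share a ball of fixed radius.

**Theorem 1.** *Suppose that $\kappa<\infty$ and that a game has gap at most $\epsilon<1/\kappa$ at $(\delta,\Pi)$, with center $c$. If*

$$\frac{1-\delta}{1-\delta'}\ \ge\ \kappa\,\frac{1-\epsilon}{1-\kappa\epsilon}, \tag{5}$$

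*then, for all $s,t\in S$,*

$$\kappa\epsilon\,c+(1-\kappa\epsilon)\,E^\delta(t;\Pi)\ \subseteq\ E^{\delta'}(s;\Pi').$$

The idea of the proof is as follows. In state $s$, the new promise contains $\mu_s(t)$ units of an old equilibrium payoff $z_t$ from each state $t$. The players take the action that supports $z_s$. After $(t',y')$, they exchange $\Gamma_s(t,y|t',y')$ units of $z_t$ for the old continuation payoff that follows $(t,y)$. Condition (3) ensures that these units are available. Condition (4) ensures that, under every action profile, the portfolio changes in expectation exactly as the old promise did. The gap enters only because idle reserves earn interest, which must be converted into claims that are valid at every state.

*Proof.* Subtract $c$ from all stage payoffs, so that the center is $0$. Let $K=\bigcap_tW_t$. This set is convex, and $(1-\epsilon)W_t\subseteq K$ for every $t$.

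Let $\mu$ be a reserve matrix of mass $\kappa$ for a kernel $\Gamma$. Define

$$L=\frac{1-\delta}{1-\delta'},\qquad M=L\,\frac{1-\kappa\epsilon}{1-\epsilon},\qquad X_s=\sum_t\mu_s(t)W_t+(M-\kappa)K .$$

By (5), $M\ge\kappa$ and $\delta'\ge\delta$. Each $X_s$ is bounded and convex, and it contains $MK$. We show that $(X_s)_s$ is self-generating at $(\delta',\Pi')$.

Take $x=\sum_t\mu_s(t)z_t+(M-\kappa)h\in X_s$, where $z_t\in W_t$ and $h\in K$. Since $x$ is affine in $z_s$, it suffices to consider the case in which $z_s$ is generated at $(\delta,\Pi)$ by some $\beta$ and $w(o,t,y)\in W_t$. Define

$$\xi(o,t',y')=\sum_t\big[\mu_{t'}(t)-\Gamma_s(t|t',y')\big]z_t+\sum_{t,y}\Gamma_s(t,y|t',y')\,w(o,t,y)+(M-\kappa)h .$$

By (3) and the convexity of each $W_t$, we have $\xi(o,t',y')\in X_{t'}$. Write $\mathbb E[\cdot|b]$ and $\mathbb E'[\cdot|b]$ for expectations under $p(\cdot|s,b)$ and $p'(\cdot|s,b)$, with $o=o(b)$. By (1) and (4), for every $b\in B$,

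$$\mathbb E'[\xi|b]=\sum_t\big[\mu_s(t)-\mathbf 1\{t=s\}\big]z_t+\mathbb E[w|b]+(M-\kappa)h=x-z_s+\mathbb E[w|b].$$

Define the new continuation payoffs by

$$x'(o,t',y')=\frac{\delta\,\xi(o,t',y')+(1-\delta)(x-z_s)}{\delta'} .$$

Then, for every $b$,

$$u(b,s)+\delta'\,\mathbb E'[x'|b]=u(b,s)+\delta\,\mathbb E[w|b]+(x-z_s).$$

The new one-shot game is the old one plus a constant. Hence $\beta$ is a Nash equilibrium of the new game, with payoff $x$.

It remains to check that $x'(o,t',y')\in X_{t'}$. By Lemma 1, the vector $\mu_s-e_s$ is nonnegative and sums to $\kappa-1$. Therefore

$$x-z_s\in\Big(\frac{\kappa-1}{1-\epsilon}+M-\kappa\Big)K=\Big(1-\frac1L\Big)MK .$$

Since $(1-\delta)(1-1/L)=\delta'-\delta$, it follows that $(1-\delta)(x-z_s)\in(\delta'-\delta)X_{t'}$. So $x'(o,t',y')$ is a convex combination of two points of $X_{t'}$.

By self-generation,

$$E^{\delta'}(s;\Pi')\supseteq(1-\delta')MK\supseteq(1-\delta')M(1-\epsilon)W_t=(1-\kappa\epsilon)E^\delta(t;\Pi).\qquad∎$$

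The proof keeps the mixed action $\beta$ and takes only linear combinations of payoff vectors. It therefore applies also to pure-strategy PPE and to strongly symmetric equilibrium, with the gap measured on the corresponding payoff sets.

To state the result in absolute terms, define the *loss* of a game by

$$\ell(\delta,\delta')=\max_{s\in S}\ \max_{v\in E^\delta(s;\Pi)}\operatorname{dist}\big(v,E^{\delta'}(s;\Pi')\big).$$

**Corollary 1.** *Let $\kappa<L<\infty$. There is a constant $C$, depending only on $T$, $\kappa$, and $L$, with the following property. If payoffs lie in $[-1,1]$, the set $\bigcap_sE^\delta(s;\Pi)$ contains a ball of radius $r>0$, and $(1-\delta)/(1-\delta')\ge L$, then $\ell(\delta,\delta')\le C(1-\delta)/r$.*

*Proof.* See Appendix A.1. ∎

HSTV show that $\bigcap_sE^\delta(s;\Pi)$ converges to their set $\mathcal H(\Pi)$ when that set has nonempty interior. In this case, the convex sets considered here contain a fixed ball for all large $\delta$. For irreducible games with public randomization, Corollary 1 thus sharpens the limit comparison of Kim and Obara (2025) to an error of order $1-\delta$. Under the same conditions, it also transfers speeds of convergence. If $\Pi$ approximates a target payoff within $O((1-\delta)^\alpha)$, where $0<\alpha\le1$, then so does $\Pi'$.

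### 4.2 No Smaller Rate Suffices

The next result shows that the constant in Theorem 1 is the best possible for every pair of monitoring structures. It allows $\kappa=\infty$.

**Theorem 2.** *Let $0<L<\kappa$. There exist a game form with a distinguished player $0$, payoff functions $u^\delta$ with values in $[-1,1]$, and constants $\eta>0$ and $\bar\delta<1$ with the following property. If $\delta,\delta'\in[\bar\delta,1)$ and $(1-\delta)/(1-\delta')\le L$, then in the game with payoffs $u^\delta$:*

1. *The gap at $(\delta,\Pi)$ is at most $T(1-\delta)$, and $\bigcap_sE^\delta(s;\Pi)$ has nonempty interior.*
2. *From every state, some PPE at $(\delta,\Pi)$ gives player $0$ the payoff $1$.*
3. *From every state, every PPE at $(\delta',\Pi')$ gives player $0$ at most $1-\eta$.*

*Proof.* See Appendix A.2. ∎

If $\Pi$ is not an ex-post garbling of $\Pi'$, we may take $L=1$ and $\delta'=\delta$. Hence, for every large $\delta$, some game loses at least $\eta$ when $\Pi$ is replaced by $\Pi'$, even if $\Pi'$ is more informative in the joint garbling order.

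The game is a partnership in which the members pass a unit claim among themselves. Fix an integer $n\ge3$, and let

$$J=\mathbb Z_n\times S\times S\times Y$$

be a set of *labels*. A label $j=(k,s^-,s,y^-)$ lists a generation, a previous state, a current state, and a signal. Its *successors* are $j^+(t,y)=(k+1,s,t,y)$.

**Players and actions.** There is one player for each label, and a player $0$ who has a single action. Each player in $J$ either vetoes, or proposes a label and gives an *instruction* in $A\cup\{*\}$. The function $o$ reveals the vetoes and the proposed labels, but not the instructions.

**Outcomes.** If all players in $J$ propose the same label, one of them is drawn uniformly and his instruction becomes the outcome. The instruction $*$ produces a uniformly distributed outcome. In every other case, the outcome is uniformly distributed.

**Payoffs.** A label $j$ is *adopted* at $s$ if all players in $J$ propose it and its current state is $s$. The players in $J$ then receive the vector

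$$e_j-\delta\sum_{t,y}p(t,y|s,b)\,e_{j^+(t,y)} . \tag{6}$$

They receive $0$ if no label is adopted. A period is *active* if a label is adopted and all instructions are $*$. Player $0$ receives $1$ in active periods and $0$ otherwise.

Under $(\delta,\Pi)$, the partnership can stay active forever by passing from $j$ to $j^+(t,y)$. Under $(\delta',\Pi')$, the veto keeps the total payoffs of the members nonnegative, and these payoffs sum to at most $L$. Unobserved instructions force the continuation payoffs of the successors to reproduce $p$, up to a constant. That constant is the claim that the successors already hold. With many generations, some of them must hold almost nothing. Their continuation payoffs then form an approximate kernel whose reserves have mass at most $L$, which is impossible when $L<\kappa$.

## 5 Action-Independent Transitions

In this section, $q(t|s,a)=Q(s,t)$ does not depend on $a$. Let $\pi$ be the invariant distribution of $Q$.

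### 5.1 A Threshold for the Worst-Case Loss

The players can now wait for any state by playing stage-game Nash equilibria, so no dimensionality condition is needed. Let $\ell^*(\delta,\delta')$ be the supremum of the loss over all games with payoffs in $[-1,1]$.

**Corollary 2.** *Suppose that transitions are action-independent. Fix $L\ge1$ and let $1-\delta'=(1-\delta)/L$. As $\delta\to1$, we have $\ell^*(\delta,\delta')=O(1-\delta)$ if $L>\kappa$, and $\liminf\ell^*(\delta,\delta')>0$ if $L<\kappa$.*

*Proof.* See Appendix A.3. ∎

### 5.2 Exact Inclusion

The error cannot always be removed at a given initial state, because even the feasible payoffs from that state vary with $\delta$. This obstacle disappears when the initial state is drawn from $\pi$. Define

$$\bar E^\delta(\Pi)=\sum_s\pi(s)E^\delta(s;\Pi),\qquad R=(\mathbb I-\delta'Q)^{-1}.$$

The entry $R(t',t)$ is the expected discounted number of visits to $t$, starting from $t'$.

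**Theorem 3.** *Suppose that transitions are action-independent and $0<\delta\le\delta'<1$. Then $\bar E^\delta(\Pi)\subseteq\bar E^{\delta'}(\Pi')$ in every game if and only if some kernel satisfies*

$$\Gamma_s(t|t',y')\le\mathbf 1\{t=t'\}+\frac{\delta'-\delta}{\delta}\,R(t',t)\qquad\text{for all }s,t,t',y'. \tag{7}$$

*Proof.* See Appendix A.4. ∎

Condition (7) connects the known orders. When $\delta'=\delta$, it is ex-post garbling. It weakens as $\delta'$ increases, and it holds for some $\delta'<1$ exactly when $\Pi$ is a weighted garbling of $\Pi'$. With one state, it reads

$$\frac{\delta'}{1-\delta'}\ \ge\ \bar\gamma\,\frac{\delta}{1-\delta}.$$

## 6 The Exchange Rate with Different Transition Laws

We now allow $q'\ne q$, and we define $\kappa$ as the least mass of a reserve matrix over all kernels. If there is no reserve matrix, $\kappa=\infty$.

Kim and Obara (2025, Theorem 5) compare limit payoffs when a kernel exists and the two laws have the same invariant distribution under every selection. Their proof uses a dual program. These two hypotheses turn out to be exactly the conditions for a finite exchange rate.

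**Theorem 4.** *Let $q$ and $q'$ satisfy Assumption 1. Then $\kappa<\infty$ if and only if a kernel exists and $q$ and $q'$ have the same invariant distribution under every selection $a:S\to A$. Theorems 1 and 2 and Corollary 1 hold with this $\kappa$.*

*Proof.* See Appendix A.5. ∎

Kim and Obara observe that persistence of the state does not affect limit payoffs. The exchange rate measures what it costs before the limit.

**Example 3.** Let $|S|\ge2$ and $\alpha\in(0,1)$. Given any environment, define its *slow* version as follows. With probability $\alpha$, the next state and the signal are drawn as before. Otherwise, the state stays at $s$ and a new null signal is observed.

Suppose first that the slow version replaces the original. The solutions of (4) are $\mu_s=e_s/\alpha+m$, and $\mu_s\ge e_s$ requires $m\ge0$. The kernel that gives coefficient $1/\alpha$ to each non-null observation is feasible with $m=0$. Hence $\kappa=1/\alpha$.

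Suppose next that the original replaces the slow version. The solutions of (4) are $\mu_s=\alpha e_s+m$, and $\mu_s\ge e_s$ requires $m_t\ge1-\alpha$. This bound is attained by the kernel that keeps the observation with probability $\alpha$ and otherwise reports $s$ and the null signal. Hence $\kappa=\alpha+|S|(1-\alpha)$.

Both rates exceed one, so a change of persistence in either direction has a price.

## 7 Conclusion

In irreducible stochastic games, a weighted garbling can be offset by dividing $1-\delta$ by a constant. Among games whose gap vanishes, the threshold for this constant is the value of a linear program in the two monitoring structures. It depends on how much the signals must be amplified, and also on the states in which they arrive. The second consideration is invisible in limit payoff sets, and it separates joint garbling from ex-post garbling even for very patient players.

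Our lower bound is a worst case over games. The payoffs in Theorem 2 vary with $\delta$, and the equilibrium payoff sets are thin in the coordinates of the players in $J$. We have not determined whether a factor below $\kappa$ can give an error of order $1-\delta$ in each fixed game, or uniformly over the games in Corollary 1 with $r$ fixed. The boundary case $L=\kappa>1$ of Corollary 2 also remains open.

## A Appendix: Omitted Proofs

### A.1 Proof of Corollary 1

Fix $s\ne t$ and $v\in E^\delta(t;\Pi)$. Consider the auxiliary game in which $t$ is absorbing and pays $v$ in every period. It has a stationary equilibrium (Fink, 1964). Playing this equilibrium from $s$ until $t$ is reached, and then playing a PPE with payoff $v$, is a PPE of the original game. If $\tau$ is the time taken to reach $t$, its payoff differs from $v$ by at most $2\,\mathbb E[1-\delta^\tau]\le2T(1-\delta)$.

Let $c$ be the center of the ball, and let $\epsilon=2T(1-\delta)/r$. Choose $\epsilon_0\in(0,1/\kappa)$ with $\kappa(1-\epsilon_0)/(1-\kappa\epsilon_0)\le L$, and suppose first that $\epsilon\le\epsilon_0$. We have just shown that $v=v_s+d$ for some $v_s\in E^\delta(s;\Pi)$ and $\|d\|\le\epsilon r$. Thus

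$$\epsilon c+(1-\epsilon)v=(1-\epsilon)v_s+\epsilon\Big(c+\frac{1-\epsilon}{\epsilon}\,d\Big)\in E^\delta(s;\Pi).$$

So the gap is at most $\epsilon$, and Theorem 1 gives $\ell\le2\kappa\epsilon$. If $\epsilon>\epsilon_0$, then $\ell\le2\le2\epsilon/\epsilon_0$. In both cases, $C=4T/\epsilon_0$ works. ∎

### A.2 Proof of Theorem 2

We use the game of Section 4.2.

**Items 1 and 2.** When all players in $J$ veto, no unilateral deviation changes the payoffs or the distribution of the outcome. So permanent veto is a PPE with payoff $0$.

Fix an instruction and a label $j$ whose current state is the initial state. Consider the following profile. All players in $J$ propose the current label and give that instruction. After $(t,y)$, the label is replaced by its successor. If anyone vetoes or proposes another label, all veto forever.

By (6), the vector of total payoffs to $J$ at label $j$ is $e_j$, whatever instructions are given in the current period. Any other deviation yields $0$. So this profile is a PPE at $(\delta,\Pi)$. Player $0$ gets $1$ if the instruction is $*$, and $0$ otherwise. This proves Item 2.

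Vetoing until $t$ is reached, and then playing a PPE with payoff $v\in E^\delta(t;\Pi)$, is also a PPE. Its payoff is $\mathbb E[\delta^\tau]v$, and $\mathbb E[\delta^\tau]\ge1-T(1-\delta)$. By convexity, the gap is at most $\epsilon=T(1-\delta)$, with center $0$, whenever $\epsilon<1$. Consequently $\bigcap_sE^\delta(s;\Pi)$ contains $0$ and $1-\epsilon$ times each of the vectors $((1-\delta)e_j,0)$ and $((1-\delta)e_j,1)$. These vectors span the payoff space, which proves Item 1.

**Item 3.** Let $x\in\mathbb R^J$ be the total payoffs to $J$ in a PPE at $(\delta',\Pi')$. A player can secure $0$ by vetoing, and the stage payoffs to $J$ sum to $1-\delta$ or to $0$. Hence $x$ belongs to

$$\Omega=\Big\{x\in\mathbb R^J_+:\sum_jx_j\le L\Big\}.$$

A bar over $p'$, $q$, or $q'$ denotes the uniform average over $a$. Let $D_s$ be the support of $\bar p'(\cdot|s)$.

Given sets $Z_s\subseteq\Omega$, call $x\in Z_s$ *decomposable* if there are a label $j$ with current state $s$ and points $x'(t',y')\in Z_{t'}$, for $(t',y')\in D_s$, such that

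$$x=e_j-\sum_{t,y}p(t,y|s,a)\,e_{j^+(t,y)}+\sum_{(t',y')\in D_s}p'(t',y'|s,a)\,x'(t',y')\qquad\text{for every }a\in A. \tag{8}$$

Call $(Z_s)_s$ *stable* if the sets are compact and convex, at least one is nonempty, and each $Z_s$ is the convex hull of its decomposable points. Since $\bar q'$ is irreducible, every set in a stable family is nonempty.

**Lemma 2.** *If there are no $\eta>0$ and $\bar\delta<1$ for which Item 3 holds, then a stable family exists.*

*Proof.* For a PPE at $(\delta',\Pi')$, let $P_l$ be the probability that period $l$ is not active, and let $\iota=\sum_{l\ge1}2^{-l}P_l$.

Suppose that $\delta'\ge2/3$ and that $\iota\ge\iota_0$ in every PPE from every state. Applying this bound to continuation equilibria gives $\sum_l2^{-l}P_{k+l-1}\ge\iota_0$ for every $k\geq1$. Multiply by $(1-\delta')\delta'^{\,k-1}$ and sum over $k$. If $v_0$ is the payoff of player $0$, we obtain

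$$\iota_0\le(1-v_0)\sum_{l\ge1}2^{-l}\delta'^{\,1-l}\le2(1-v_0).$$

The hypothesis of the lemma therefore gives a sequence $(\delta_\nu,\delta'_\nu)\to(1,1)$, with $(1-\delta_\nu)/(1-\delta'_\nu)\le L$, and a sequence of equilibria along which $\iota\to0$.

Let $V_s^\nu\subseteq\Omega\times[0,1]$ be the set of pairs $(x,\iota)$ arising from PPE that start at $s$ in the $\nu$-th game. These sets are convex by public randomization. Along a subsequence, their closures converge in the Hausdorff metric to compact convex sets $V_s$. Define $Z_s=\{x:(x,0)\in V_s\}$. At least one of these sets is nonempty.

Take $x\in Z_s$, and take pairs in $V^\nu_s$ that converge to $(x,0)$. Each pair is the mean of the pairs obtained by conditioning on the first draw of the randomization device. By Carathéodory's theorem, it is a convex combination of $|J|+2$ such conditional pairs. Pass to a subsequence along which the coefficients, the conditional pairs, their first-period mixed actions, and their continuation pairs all converge.

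Consider a component whose limiting coefficient is positive. Its limit has the form $(\hat x,0)$, so $\hat x\in Z_s$. It suffices to show that $\hat x$ is decomposable.

In any equilibrium, $\iota$ is one half of $P_1$ plus one half of the expected continuation value of $\iota$. Hence the limiting mixed action is concentrated on active profiles. The players mix independently and activity requires unanimity, so this mixed action is a pure profile. In it, all players in $J$ propose one label $j$ and give the instruction $*$. Every $(t',y')\in D_s$ then has positive probability. Its limiting continuation pair must therefore be $(x'(t',y'),0)$, with $x'(t',y')\in Z_{t'}$.

Let $g(a)$ be the right-hand side of (8), and let $\bar g$ be its average over $a$. The limit of the payoff equation is $\hat x=\bar g$. If player $i\in J$ changes his instruction to $a$, then $o$ is unchanged and his limiting payoff changes by $(g_i(a)-\bar g_i)/|J|$. The incentive constraints thus give $g_i(a)\le\bar g_i$ for every $a$. Since $\bar g_i$ is the average, equality holds for every $a$. This is (8). ∎

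**Lemma 3.** *Suppose that $n$ is a prime larger than $|S|$ and that a stable family exists. Then there are $\Gamma\ge0$ and $\mu\ge0$ such that (3) and (4) hold, each row of $\mu$ sums to at most $L$, and each equation in (1) holds up to an error of at most $L/n$.*

*Proof.* **Step 1: the holdings for each state can be made constant.** Let $\sigma_t(x)$ be the sum of $x_j$ over the labels with current state $t$. By (8),

$$\sigma_t(x)=\mathbf 1\{t=s\}-q(t|s,a)+\sum_{(t',y')\in D_s}p'(t',y'|s,a)\,\sigma_t(x'(t',y'))\qquad\text{for every }a. \tag{9}$$

Fix $t$ and let $d(s)=\mathbf 1\{t=s\}-\bar q(t|s)$. Let $H(s)$ and $h(s)$ be the maximum and the minimum of $\sigma_t$ on $Z_s$. Both are attained at decomposable points. Averaging (9) over $a$ gives

$$H\le d+\bar q'H,\qquad h\ge d+\bar q'h .$$

Multiply both inequalities by the strictly positive invariant distribution $\pi'$ of $\bar q'$. The first gives $\pi'\cdot d\ge0$ and the second gives $\pi'\cdot d\le0$. Hence $H=d+\bar q'H$.

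It follows that all continuation points of a decomposable maximizer are maximizers. So the sets of maximizers of $\sigma_t$ form a stable family. Repeating this for each $t$, we obtain a stable family in which $\sigma_t$ takes a single value $\mu_s(t)$ on $Z_s$. We work with this family from now on. Equation (9) becomes (4), and the rows of $\mu$ are nonnegative and sum to at most $L$.

**Step 2: each state has a decomposition in which the successors hold almost nothing.** Fix $s^*\in S$. For $k\in\mathbb Z_n$, let

$$\phi_k(x)=\sum_{t,y}x_{(k+1,s^*,t,y)} .$$

Since $\sum_k\phi_k\le L$ on $\Omega$, we can fix $k$ such that the minimum of $\phi_k$ on $\bigcup_sZ_s$ is at most $L/n$.

The *type* of a label is the pair formed by its generation and its current state. Consider the chain on types that moves from $(l,s)$ to $(l+1,t)$ with probability $\bar q(t|s)$. Every state lies on a cycle of $\bar q$ of length at most $|S|$, and this length is coprime to $n$. So the chain on types is irreducible. Let $\psi_j$ be the expected time to reach $(k,s^*)$ from the type of $j$, and let $\Psi(x)=\sum_j\psi_jx_j$.

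Among the minimizers of $\phi_k$ on $\bigcup_sZ_s$, choose a point $x$ that minimizes $\Psi$. Both functions are linear, so we may take $x$ to be decomposable. Let $j$ and $x'$ be as in (8).

Suppose that the type of $j$ is not $(k,s^*)$. Then $\phi_k(e_{j^+(t,y)})=0$ for every $(t,y)$. Averaging (8) over $a$, and writing $\bar{\mathbb E}$ for the expectation under $\bar p'$, we obtain

$$\phi_k(x)\ge\bar{\mathbb E}[\phi_k(x')],\qquad\Psi(x)=1+\bar{\mathbb E}[\Psi(x')].$$

The first relation shows that every $x'(t',y')$ minimizes $\phi_k$. The second then contradicts the choice of $x$. Hence $j$ has type $(k,s^*)$.

**Step 3: the kernel.** For $(t',y')\in D_{s^*}$, define

$$\Gamma_{s^*}(t,y|t',y')=x'_{(k+1,s^*,t,y)}(t',y'),$$

and set the other coefficients to zero. The corresponding coordinate of (8) reads

$$\sum_{t',y'}\Gamma_{s^*}(t,y|t',y')\,p'(t',y'|s^*,a)=p(t,y|s^*,a)+x_{(k+1,s^*,t,y)} .$$

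The last term lies in $[0,L/n]$. Moreover, $\Gamma_{s^*}(t|t',y')\le\sigma_t(x'(t',y'))=\mu_{t'}(t)$ on $D_{s^*}$, which gives (3). The state $s^*$ was arbitrary, and $\mu$ does not depend on it. ∎

The pairs $(\Gamma,\mu)\ge0$ that satisfy (3) and (4), with row sums of $\mu$ at most $L$, form a compact set. Since $L<\kappa$, none of them satisfies (1). We can therefore choose a prime $n>\max\{|S|,2\}$ so large that none of them satisfies (1) up to $L/n$. For this $n$, Lemma 3 rules out a stable family, and Lemma 2 gives Item 3. Finally, increase $\bar\delta$ so that $T(1-\bar\delta)<1$. ∎

### A.3 Proof of Corollary 2

The case $L<\kappa$ follows from Theorem 2. Let $L>\kappa$.

Choose a stage-game Nash equilibrium at each state $s$, with payoff $u^N(s)$, and subtract $u^N(s)$ from all payoffs at $s$. Since transitions are action-independent, the equilibria are unchanged. The set $E^\delta(s;\Pi)$ is translated by $-v^\delta(s)$, where $v^\delta(s)$ is the average discounted value of $u^N$ from $s$. The same holds at $(\delta',\Pi')$, with $v^{\delta'}(s)$.

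In the modified game, repeating the stage-game equilibria is a PPE with payoff $0$. Playing them until $t$ is reached, and then playing any PPE from $t$, is also a PPE. As in Appendix A.2, the gap is at most $T(1-\delta)$, with center $0$. Condition (5) holds once $\delta$ exceeds a bound that depends only on $T$, $\kappa$, and $L$. The modified payoffs lie in $[-2,2]$, so their loss is at most $2\kappa T(1-\delta)$.

Stopping at the first visit to $t$ shows that $\|v^\delta(s)-v^\delta(t)\|\le2T(1-\delta)$. In addition, $\sum_t\pi(t)v^\delta(t)=\sum_t\pi(t)u^N(t)$ does not depend on $\delta$. Hence $\|v^\delta(s)-v^{\delta'}(s)\|\le4T(1-\delta)$. The loss in the original game is at most $(2\kappa+4)T(1-\delta)$. ∎

### A.4 Proof of Theorem 3

Define the nonnegative matrix

$$\mu=\frac{\delta}{\delta'}\,\mathbb I+\frac{\delta'-\delta}{\delta'}\,R .$$

Direct computation gives

$$(\mathbb I-\delta'Q)\mu=\mathbb I-\delta Q,\qquad\pi\mu=\frac{1-\delta}{1-\delta'}\,\pi . \tag{10}$$

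Condition (7) says that $(\delta/\delta')\Gamma_s(t|t',y')\le\mu_{t'}(t)$.

**Sufficiency.** Let $X_s=\sum_t\mu_s(t)W_t$, and take $x=\sum_t\mu_s(t)z_t$ with $z_t\in W_t$. As in Theorem 1, we may assume that $z_s$ is generated by $\beta$ and $w$. Define

$$x'(o,t',y')=\sum_t\Big[\mu_{t'}(t)-\frac{\delta}{\delta'}\Gamma_s(t|t',y')\Big]z_t+\frac{\delta}{\delta'}\sum_{t,y}\Gamma_s(t,y|t',y')\,w(o,t,y).$$

By (7), $x'(o,t',y')\in X_{t'}$. By (10), $\delta'Q\mu-\delta Q=\mu-\mathbb I$. Together with (1), this gives

$$\delta'\,\mathbb E'[x'|b]=x-z_s+\delta\,\mathbb E[w|b]\qquad\text{for every }b.$$

So $\beta$ and $x'$ generate $x$, and $(X_s)_s$ is self-generating at $(\delta',\Pi')$. By (10) and convexity,

$$\bar E^{\delta'}(\Pi')\supseteq(1-\delta')\sum_s\pi(s)X_s=(1-\delta)\sum_t\pi(t)W_t=\bar E^\delta(\Pi).$$

**Necessity.** Take the game of Section 4.2 with $n=3$ and payoffs $u^\delta$. From each state, consider the equilibrium of Appendix A.2 that starts at a label of generation $0$ and uses the instruction $*$. It gives $1$ to player $0$, and it gives $0$ to every player in $J$ outside generation $0$.

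By the assumed inclusion, there are equilibria at $(\delta',\Pi')$, one from each state, with the same $\pi$-average payoff. Player $0$ never gets more than $1$, the players in $J$ never get less than $0$, and $\pi$ has full support. So each of these equilibria is almost surely active in every period and gives $0$ to the players in $J$ outside generation $0$.

Fix $s$, and condition on a first draw of the randomization device for which both properties hold. The first-period profile is pure. It adopts some label $j$, with all instructions equal to $*$. Player $j$ receives $1$ now and a nonnegative continuation payoff, so $j$ belongs to generation $0$.

Let $x'(t',y')$ be the total continuation payoffs to $J$ after $(t',y')\in D_s$. Player $i=(1,s,t,y)$ has total payoff $0$. As in Lemma 2, the incentive constraints for his instruction give

$$\delta'\sum_{(t',y')\in D_s}p'(t',y'|s,a)\,x'_i(t',y')=\delta\,p(t,y|s,a)\qquad\text{for every }a.$$

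Hence $\Gamma_s(t,y|t',y')=(\delta'/\delta)\,x'_{(1,s,t,y)}(t',y')$, extended by zero outside $D_s$, satisfies (1).

The continuation equilibria on $D_s$ are always active. In an active period at state $s''$, applying $\sigma_t$ to the stage payoff (6) gives $(\mathbb I-\delta Q)(s'',t)$. Therefore

$$\sigma_t(x'(t',y'))=\big[R(\mathbb I-\delta Q)\big](t',t)=\mu_{t'}(t).$$

Since $x'\geq0$, we obtain $(\delta/\delta')\Gamma_s(t|t',y')\le\mu_{t'}(t)$, which is (7). ∎

### A.5 Proof of Theorem 4

For a selection with transition matrices $Q$ and $Q'$, condition (4) reads

$$(\mathbb I-Q')\mu=\mathbb I-Q. \tag{11}$$

If (11) holds, then multiplying it by the invariant distribution of $Q'$ shows that this distribution is also invariant for $Q$.

Conversely, suppose that the invariant distributions agree under every selection, and fix one selection. The range of $\mathbb I-Q'$ consists of the vectors orthogonal to the common invariant distribution. It contains every column of $\mathbb I-Q$, so (11) has a solution $\mu$.

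Now change the selection at a single state $s$ to an arbitrary outcome $a$. For the new matrices, $(\mathbb I-Q')\mu-(\mathbb I-Q)$ vanishes outside row $s$. It is also annihilated by their common invariant distribution, which is strictly positive. So row $s$ vanishes as well, and $\mu$ satisfies (4) for every $(s,a)$. Adding a large constant to all entries of $\mu$ preserves (4) and ensures (3) for any given kernel. This proves the first statement.

The proofs of Theorems 1 and 2 and Corollary 1 use $\kappa$ only as the least mass of a reserve matrix. They do not use $q'=q$, so they apply without change. ∎
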